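\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Limits of Two-Layer Reductions for Secure Multiple Unicast Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the reduction of Agarwal, Cardone and Fragouli from separable to two-layer networks can be extended. A source sends private messages to $m$ destinations, and an adversary wiretaps $k$ edges. We construct very large networks of secure sum capacity $n$ whose secure capacity region differs by a factor $\Omega(n/\log^4 n)$ from the rescaled region of every two-layer network, of any size and with any number of wiretapped edges. Time sharing already attains the factor $n$. When $k$ is fixed and is the same in both networks, we obtain two more results. If the total min-cut is $M$ and each path has at most a fixed number $\ell$ of merging nodes, the worst factor is $M^{\ell/(\ell+1)}$, up to a logarithm. For networks of size polynomial in $m$, the factor can be $m^{\Omega(1)}$.
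\end{abstract}

\section{Introduction}
Networks that carry private traffic are often deep and irregular, whereas unconditionally secure codes are easiest to design on shallow topologies. It is therefore attractive to replace a network by a shallow one that supports the same secure rates. In this paper, we study how much such a replacement can lose.

We consider a directed acyclic network with unit capacity edges, in which one source holds an independent message for each of $m$ destinations. An eavesdropper observes an unknown set of $k$ edges and must learn nothing about the messages.

Agarwal, Cardone and Fragouli~\cite{ACF} treated this problem for \emph{separable} networks, which split into edge-disjoint multicast subnetworks without any loss in min-cut. They mapped each such network to a \emph{child} two-layer network, and obtained capacity results by solving the child. Every network with two destinations is separable~\cite{RW}, but some networks with three are not~\cite{ACF2}. This leaves open whether every network has a child whose secure capacity region is the same, or at least comparable.

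We show that it does not. We call \emph{distortion} the smallest factor within which a rescaled two-layer region approximates the region of a given network. Assuming that every destination has min-cut larger than $k$, we prove the following.

(i) Time sharing bounds the distortion by the secure sum capacity $n$. For every $k$ there are networks with distortion $\Omega(n/\log^4 n)$, even if the child may face any number $k'$ of wiretapped edges (Theorem~\ref{thm:main}). In the worst case, the best child is thus hardly more informative than time sharing. The size of these networks is a Ramsey number.

(ii) Fix $k'=k$ and $\ell\geq1$. Among networks with total min-cut $M$ and at most $\ell$ merging nodes per path, the largest distortion is $\Omega((M/\log M)^{\ell/(\ell+1)})$ and $O(M^{\ell/(\ell+1)})$ (Theorem~\ref{thm:depth}). The lower bound uses superpolynomially many destinations.

(iii) For fixed $k'=k$, there are networks with $O(m^2)$ edges, at most one merging node per path, and distortion $\Omega(m^{1/232})$ (Theorem~\ref{thm:poly}). We do not determine the best exponent of $m$.

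\noindent\textbf{Related Work.}
The wiretap network model is due to Cai and Yeung~\cite{CY}. The closest earlier result is the non-separable network of~\cite[Remark~2]{ACF2}, whose min-cuts are within a factor $6/5$ of those of a rescaled two-layer network. We know of no earlier unbounded gap for networks.

Two-layer min-cut functions are coverage functions. Devanur et al.~\cite{DDSSS} observed that the worst factor for approximating a monotone submodular function on $m$ elements by a coverage function is $\Omega(m^{1/3}/\log^2m)$ and $O(\sqrt m\log m)$. Lower bounds on approximating linear matroids by random partition matroids appear in~\cite{AKKO,DKP}, and those in~\cite{DKP} are linear in the rank. These works do not realize their hard instances as min-cut functions. Moreover, when $k'$ is free, two-layer regions form a much richer class than coverage functions do (Remark~\ref{rem:rich}).

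Our networks hide one useful input of a node among many decoys. Dobzinski, Nisan and Oren~\cite{DNO} used this idea against simultaneous protocols for matching, and Alon et al.~\cite{ANRW} used it recursively against protocols with several rounds. Here the analysis must cover children that bear no relation to any routing in the parent.

\noindent\textbf{Paper Organization.}
Section~\ref{sec:model} formulates the problem. Section~\ref{sec:constr} presents the construction and its key inequality. Sections~\ref{sec:depth}, \ref{sec:main} and~\ref{sec:poly} prove results (ii), (i) and (iii), respectively.

\section{System Model and Problem Formulation}
\label{sec:model}
\noindent\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$, $[x]^+=\max\{x,0\}$ and $R_{\mc A}=\sum_{i\in\mc A}R_i$. Logarithms are in base $2$.

A network $\mc G$ is a directed acyclic graph with unit capacity edges, possibly parallel. Every node is reachable from the source $S$, which is the only node with randomness. The destinations $D_1,\ldots,D_m$ have no outgoing edges. The min-cut from $S$ to $\{D_i:i\in\mc A\}$ is $M_{\mc A}$, and $M=M_{[m]}$.

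\begin{defin}[Secure Capacity Region]
A rate tuple is securely achievable if, for some finite field and block length, each $D_i$ decodes its message with zero error, while the symbols on any $k$ edges are independent of the whole tuple of messages. The closure of the set of such tuples is $\mc C_k(\mc G)$. The secure sum capacity is the maximum of $R_{[m]}$ over $\mc C_k(\mc G)$.
\end{defin}

In a \emph{two-layer network}, the source has one edge to each relay, and $D_i$ has one edge from each relay in a set $\mc M_i$. Its min-cut function is a \emph{coverage function}, that is, it has the form
\begin{equation*}
g(\mc A)=\sum_{\mc J\subseteq[m]:\,\mc J\cap\mc A\neq\emptyset}w_{\mc J},\qquad w_{\mc J}\geq0.
\end{equation*}
Here $w_{\mc J}$ counts the relays connected to exactly the destinations in $\mc J$. The min-cut function of a separable network also has this form~\cite[Definition~3]{ACF}.

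\begin{defin}[Distortion]
Let $k\geq1$, and let $\mc G$ satisfy $M_{\{i\}}>k$ for all $i$. Consider the numbers $\alpha$ for which some two-layer network $\mc H$ and some $c>0$ satisfy
\begin{equation}
c\,\mc C_{k'}(\mc H)\subseteq\mc C_k(\mc G)\subseteq\alpha c\,\mc C_{k'}(\mc H).
\label{eq:dist}
\end{equation}
Their infimum is $\delta_k(\mc G)$ if $k'=k$ is required, and $\delta^*_k(\mc G)$ if any $k'\geq0$ is allowed. Thus $\delta_k^*(\mc G)\leq\delta_k(\mc G)$.
\end{defin}

\begin{defin}[Depth]
A merging node is a node, other than a destination, with at least two incoming edges. The depth of a network is the largest number of merging nodes on a path. Two-layer networks have depth zero.
\end{defin}

For a nondecreasing submodular $f$ with $f(\emptyset)=0$, let
\[
\mc P(f)=\{R\geq0: R_{\mc A}\leq f(\mc A)\ \forall\mc A\subseteq[m]\}.
\]
The maximum of $R_{\mc A}$ over $\mc P(f)$ is $f(\mc A)$, and the vertices of $\mc P(f)$ are integral when $f$ is~\cite[Ch.~44]{Sch}. We use two results of~\cite{ACF2}. Every $R\in\mc C_k(\mc G)$ satisfies the outer bound
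\begin{equation}
R_{\mc A}\leq[M_{\mc A}-k]^+,\quad\forall\mc A\subseteq[m].
\label{eq:outer}
\end{equation}
If $M_{\{i\}}>k$ for all $i$, the two-phase scheme, which securely multicasts keys and then routes encrypted packets, gives
\begin{equation}
\tfrac1{k+1}\mc P(f)\subseteq\mc C_k(\mc G),\quad\text{where }f(\mc A)=M_{\mc A}.
\label{eq:inner}
\end{equation}

\begin{rem}
\label{rem:ts}
If $M_{\{i\}}>k$ for all $i$, time sharing among single unicasts~\cite{CY} achieves $\{R\geq0:R_{[m]}\leq1\}$. This is the region of the two-layer network with $k+1$ relays connected to all destinations. Hence $\delta_k(\mc G)$ is at most the secure sum capacity.
\end{rem}

\section{Network Construction}
\label{sec:constr}
We first reduce the problem to one about min-cuts. Let $\mc G^{+k}$ be obtained from $\mc G$ by adding $k$ relays, each with one edge from $S$ and one edge to every destination. This preserves the depth and adds $k$ to the min-cut of every nonempty set.

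\begin{lem}
\label{lem:pad}
Let $\mc G$ have min-cut function $f$. Then:
(i) $\mc C_k(\mc G^{+k})=\mc P(f)$;
(ii) if every coverage function $g\leq f$ has a nonempty set $\mc A$ with $g(\mc A)\leq f(\mc A)/\beta$, then $\delta_k(\mc G^{+k})\geq\beta/(k+1)$.
\end{lem}
\begin{proof}
(i) The converse is~\eqref{eq:outer}. By the max-flow min-cut theorem, each integer point of $\mc P(f)$ can be routed on edge-disjoint paths in $\mc G$. Send $k$ uniform keys through the new relays. Add to each routed packet its own parity symbol of a systematic Maximum Distance Separable (MDS) code applied to the keys. Any $k$ distinct transmitted symbols are then uniform given the messages, and every destination decodes. Time sharing gives all of $\mc P(f)$.

(ii) Suppose~\eqref{eq:dist} holds for $\mc G^{+k}$ with $k'=k$, and let $\mc H$ have min-cuts $M'_{\mc A}$. The second inclusion and~\eqref{eq:outer} give $f(\mc A)\leq\alpha c[M'_{\mc A}-k]^+$, so $M'_{\{i\}}>k$ for all $i$. The first inclusion and~\eqref{eq:inner} then show that $g(\mc A)=cM'_{\mc A}/(k+1)$ is at most $f(\mc A)$. Hence $g\leq f\leq\alpha(k+1)g$.
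\end{proof}

The proof of (ii) applies unchanged to any separable $\mc H$. So do the lower bounds of Theorems~\ref{thm:depth} and~\ref{thm:poly}.

\noindent\textbf{Example:} The non-separable network of~\cite{ACF2} has $m=3$ and $f(\mc A)=\min\{|\mc A|,2\}$. Weights $w_{\mc J}=1/3$ for $|\mc J|\in\{1,2\}$ give $g\leq f\leq\frac65g$. Moreover, $\mc P(f)$ is exactly the region, for $k=1$, of the two-layer network with relay sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$~\cite{ACF}. This example therefore yields no distortion.

\subsection{Word Networks}
Fix integers $N\geq n\geq2$, $d\geq2$ and $\ell\geq1$. A \emph{cell} is a pair of nodes joined by a single edge; it receives at the first node and transmits from the second. The network $\mc W(N,n,d,\ell)$ is built as follows.
\begin{enumerate}
\item For $0\leq t\leq\ell$, there is one cell for each word in $[N]^{d^t}$.
\item For $t\geq1$, a word is cut into $d$ consecutive subwords of equal length. Its cell receives one edge from the cell of each subword.
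\item The cell of each word in $[N]^{d^\ell}$ feeds one destination, which we identify with that word.
\item If $N=n$, each single-letter cell receives one edge from $S$. If $N>n$, it receives one edge from a common hub, which has $n$ edges from $S$.
\end{enumerate}
When $N=n$, the depth is $\ell$.

The \emph{blocks of level $t$} are the consecutive intervals of length $d^t$ that partition the positions. A block $\mc I$ of positive level has $d$ \emph{sub-blocks} one level lower. A \emph{$\sigma$-box at $\mc I$} is a product set of words: the letters outside $\mc I$ are fixed, and on each sub-block there is a choice among at most $\sigma$ subwords.

\begin{lem}
\label{lem:cuts}
The min-cut function $f$ of $\mc W(N,n,d,\ell)$ satisfies:
(i) $f\leq n$ and $f(\{x\})=1$;
(ii) $f(\mc A)=n$ if $\mc A$ consists of $n$ words with distinct letters at some common position;
(iii) $f(\mc A)\leq\sigma d\ell$ if $\mc A$ is a $\sigma$-box.
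\end{lem}
\begin{proof}
Part (i) is immediate. The paths to a destination $x$ visit the cells of its subwords along nested chains of blocks. In (ii), the chain through the given position yields $n$ paths with no cell in common, which extend to edge-disjoint paths from $S$. In (iii), let the box be at $\mc I$. Every chain either contains a sub-block of $\mc I$, or branches off above $\mc I$ into one of at most $(d-1)(\ell-1)$ blocks on which the subword is fixed. So at most $\sigma d+(d-1)(\ell-1)$ cells form a cut.
\end{proof}

\subsection{Lines and Cubes}
A \emph{line} in $[n]^{d^h}$ is a set of $n$ words that agree outside one position. For words $x,y$, a block $\mc I$ of positive level and $z\in\{0,1\}^d$, let $x^{\mc I,z}$ agree with $y$ on the $j$-th sub-block of $\mc I$ whenever $z_j=1$, and with $x$ elsewhere. For independent uniform $x$ and $y$, we call the $2$-box $\{x^{\mc I,z}:z\in\{0,1\}^d\}$ the \emph{random cube at $\mc I$}.

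In a word network, cubes have small min-cut and lines have large min-cut. The next lemma shows that a coverage function cannot behave in this way.

\begin{lem}
\label{lem:line}
Let $g$ be a coverage function on $[n]^{d^h}$, $h\geq1$. Suppose that $g(\{x\})\leq a$ for every word $x$, and that $\E g(\mc F)\leq b$ for every random cube $\mc F$. Then some line $\mc L$ satisfies
\[
g(\mc L)\leq2hb+an\Big(\frac{\log n}{d}\Big)^h.
\]
\end{lem}
\begin{proof}
We begin with a general bound. Let $\mc B,\mc L$ be random sets, with $|\mc L|$ constant, and let $x$ be uniform on $\mc L$ given $(\mc B,\mc L)$. A set $\mc J$ that meets $\mc L$ either meets $\mc B$, or misses $\mc B$ and contains a point of $\mc L$. Hence
\begin{equation}
\E g(\mc L)\leq\E g(\mc B)+|\mc L|\sum_{\mc J}w_{\mc J}\,\pi_{\mc J},
\label{eq:decoy}
\end{equation}
where $\pi_{\mc J}=\Pr\{x\in\mc J,\ \mc J\cap\mc B=\emptyset\}$.

Now draw words $x,y$ and a position $\lambda$ uniformly and independently. Let $\mc I_1\supset\cdots\supset\mc I_h$ be the blocks of positive level containing $\lambda$, and let $j_t$ index the sub-block of $\mc I_t$ containing $\lambda$. The $j_t$ are independent and uniform on $[d]$, and $j_1,\ldots,j_{t-1}$ determine $\mc I_t$. Let $\mc L$ be the line through $x$ at position $\lambda$, and let
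\[
\mc B=\{x^{\mc I_t,z}:t\in[h],\ z_{j_t}=1\}.
\]
Neither set depends on $x_\lambda$, so~\eqref{eq:decoy} applies. Also $\E g(\mc B)\leq hb$.

Fix $\mc J$, put $p=\log n$, and define
\begin{align*}
\mc Z_t&=\{z\in\{0,1\}^d:x^{\mc I_t,z}\in\mc J\},\\
\mc U_t&=\{j\in[d]:z_j=0\text{ for all }z\in\mc Z_t\}.
\end{align*}
If $x\in\mc J$ and $\mc J\cap\mc B=\emptyset$, then $0\in\mc Z_t$ and $j_t\in\mc U_t$ for every $t$. We split this event into two cases.

\noindent\textbf{Case 1:} $|\mc U_t|\leq p$ for all $t$. The set $\mc U_t$ is determined by $x,y,j_1,\ldots,j_{t-1}$. Revealing the $j_t$ in order shows that this case has probability at most $(p/d)^h\Pr\{x\in\mc J\}$.

\noindent\textbf{Case 2:} $|\mc U_t|>p$ for some $t$, and hence $|\mc Z_t|\leq2^d/n$. Condition on $\mc I_t$. For $u\in\{0,1\}^d$, exchange the subwords of $x$ and $y$ on the sub-blocks with $u_j=1$. This preserves the law of $(x,y)$ and replaces $\mc Z_t$ by $\mc Z_t\oplus u$. Averaging over $u$,
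\begin{align*}
\Pr\{0\in\mc Z_t,\ |\mc Z_t|\leq\tfrac{2^d}{n}\}
&=\E\Big[\tfrac{|\mc Z_t|}{2^d}\,\mathbf 1\{|\mc Z_t|\leq\tfrac{2^d}{n}\}\Big]\\
&\leq\tfrac1n\Pr\{\mc Z_t\neq\emptyset\}.
\end{align*}

The event $\mc Z_t\neq\emptyset$ says that $\mc J$ meets the random cube at $\mc I_t$. The two cases therefore give $\sum_{\mc J}w_{\mc J}\pi_{\mc J}\leq a(p/d)^h+hb/n$. Substituting in~\eqref{eq:decoy} proves the lemma.
\end{proof}

\section{Distortion for Bounded Depth}
\label{sec:depth}
In this section we take $k'=k$ and find the exponent of the worst distortion at each depth.

\begin{thm}
\label{thm:depth}
Let $k,\ell\geq1$. For every $n\geq2$ there is a network $\mc G$ of depth $\ell$, with $M=n+k$, such that
\[
\delta_k(\mc G)\geq\frac{1}{10\ell^2(k+1)}\Big(\frac n{\log n}\Big)^{\ell/(\ell+1)}.
\]
Every network of depth at most $\ell$ with $M_{\{i\}}>k$ for all $i$ has $\delta_k(\mc G)\leq C_\ell(k+1)M^{\ell/(\ell+1)}$, where $C_\ell$ depends only on $\ell$.
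\end{thm}

\noindent\textbf{Lower Bound:}
Let $d=\lceil(n\log^\ell n)^{1/(\ell+1)}\rceil$, and let $f$ be the min-cut function of $\mc W(n,n,d,\ell)$. By Lemma~\ref{lem:cuts}, every coverage function $g\leq f$ satisfies the hypotheses of Lemma~\ref{lem:line} with $h=\ell$, $a=1$ and $b=2d\ell$. So some line has
\[
g(\mc L)\leq4d\ell^2+d\leq10\ell^2(n\log^\ell n)^{1/(\ell+1)},
\]
while $f(\mc L)=n$. Lemma~\ref{lem:pad} gives the bound for $\mc W(n,n,d,\ell)^{+k}$.

\noindent\textbf{Upper Bound:}
We split the network at random into edge-disjoint multicast subnetworks. Give each edge leaving $S$ its own color. Then, in topological order, let every other edge independently take a uniformly random one of the \emph{distinct} colors entering its tail. Let $g(\mc A)$ be the expected number of colors that reach the destinations in $\mc A$.

This is a coverage function with rational weights. Different colors supply edge-disjoint paths, so $g(\mc A)\leq M_{\mc A}$. Appendix~\ref{app:route} proves the following bound in the other direction.

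\begin{lem}
\label{lem:route}
If the depth is at most $\ell$, then $g(\mc A)\geq M_{\mc A}^{1/(\ell+1)}/C_\ell$ for all $\mc A\subseteq[m]$.
\end{lem}

Together with~\eqref{eq:outer} and~\eqref{eq:inner}, this gives
\[
\tfrac1{k+1}\mc P(g)\subseteq\mc C_k(\mc G)\subseteq C_\ell M^{\ell/(\ell+1)}\mc P(g).
\]
A positive multiple of $g$ is the min-cut function of a two-layer network $\mc H_0$. By Lemma~\ref{lem:pad}, the region of the two-layer network $\mc H_0^{+k}$ is a multiple of $\mc P(g)$. This proves Theorem~\ref{thm:depth}.

\section{Distortion for Arbitrary Depth and $k'$}
\label{sec:main}
We now let the child choose its number of wiretapped edges, and prove our main result.

\begin{thm}
\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for all $k\geq1$ and $n\geq4$, some network $\mc G$ with secure sum capacity $n$ and $M=n+k$ satisfies
\[
\gamma\,\frac{n}{\log^4n}\leq\delta^*_k(\mc G)\leq\delta_k(\mc G)\leq n.
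\]
\end{thm}

The upper bound is Remark~\ref{rem:ts}. For the lower bound, \eqref{eq:inner} is too weak when $k'$ is large. We replace it by the following consequence of the GM-MDS theorem~\cite{Lov,YH}, derived in Appendix~\ref{app:part}.

\begin{lem}
\label{lem:part}
Let a two-layer network $\mc H$ have min-cuts $M'_{\mc A}$, with $M'_{\{i\}}>k'$ for all $i$. For every nonempty $\mc A$ there are a partition $\Pi$ of $\mc A$ and a point $R\in\mc C_{k'}(\mc H)$ such that $R_{\mc A}=\sum_{\mc Q\in\Pi}(M'_{\mc Q}-k')$.
\end{lem}

Put $r=\lceil\log n\rceil$, $h=2r$, $d=3r$ and $\ell=(2r+1)h$. Let $f$ be the min-cut function of $\mc W(N,n,d,\ell)$, where $N$ depends only on $n$ and is fixed in Step~1. Take $\mc G=\mc W(N,n,d,\ell)^{+k}$, so that $\mc C_k(\mc G)=\mc P(f)$.

Suppose that~\eqref{eq:dist} holds. We may assume $\alpha\leq n$. For nonempty $\mc Q$, define $\phi(\mc Q)=c(M'_{\mc Q}-k')$. This function has three properties.
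\begin{itemize}
\item[(a)] $\phi(\mc Q)\geq f(\mc Q)/\alpha\geq1/n$. This follows from the second inclusion in~\eqref{eq:dist} and from~\eqref{eq:outer}.
\item[(b)] $\phi$ is nondecreasing, and $\phi(\mc Q\cup\mc Q')\leq\phi(\mc Q)+\phi(\mc Q')$ if $\mc Q\cap\mc Q'\neq\emptyset$. This follows from submodularity and (a).
\item[(c)] Every nonempty $\mc A$ has a partition with $\sum_{\mc Q}\phi(\mc Q)\leq f(\mc A)$. This follows from the first inclusion in~\eqref{eq:dist} and Lemma~\ref{lem:part}. By (a), the partition has at most $n^2$ parts.
\end{itemize}
By (b), $\rho(x,y)=\phi(\{x,y\})$ obeys the triangle inequality. We will find a copy of $[n]^{d^h}$ among the destinations on which all distances $\rho$ are comparable. On that copy, $\phi$ is close enough to a coverage function for Lemma~\ref{lem:line} to apply.

\noindent\textbf{Step 1: A homogeneous set of words.}
We use the product Ramsey theorem~\cite[Sec.~5.1]{GRS}. It states that, for all $L,s,v$ and all sufficiently large $N$, every coloring of $\binom{[N]}2^L$ with $v$ colors is constant on $\prod_{\lambda\in[L]}\binom{\mc E_\lambda}2$ for some sets $\mc E_\lambda\subseteq[N]$ of size $s$.

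Fix a partition of all destinations as in (c). Given a pair of letters $a_\lambda<b_\lambda$ for each of the $L=d^\ell$ positions, record:
(i) the index of the part containing the word $(a_\lambda)_\lambda$;
(ii) the table of values $\lfloor\log\min\{\rho(x,y),n\}\rfloor$ for $x,y\in\prod_\lambda\{a_\lambda,b_\lambda\}$, with these words indexed by $\{0,1\}^L$.
By (a) and (c), the number of possible records is bounded in terms of $n$ alone.

Choose $N$ so that the record is constant on sets $\mc E_\lambda$ of size $n+3$. Set aside the largest letter of each $\mc E_\lambda$, and rename the others $0,1,\ldots,n+1$ in increasing order. From now on, words are written with these names.

All such words lie in one part, so $\phi\leq n$ on every nonempty set of them. Also, two pairs $(x,y)$ with the same signs of $y_\lambda-x_\lambda$ at all positions have values of $\rho$ within a factor $2$. Indeed, complete $\{x_\lambda,y_\lambda\}$ with the letter set aside wherever $x_\lambda=y_\lambda$. Both pairs then occupy the same entry of the table.

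\noindent\textbf{Step 2: Comparable distances.}
For a block $\mc I$, let $\Delta(\mc I)\in[1/n,n]$ be the maximum of $\rho(x',y')$ over words $x',y'\in[n]^L$ that agree outside $\mc I$. We claim that, if $x,y\in[n]^L$ differ at every position of $\mc I$, then
\begin{equation}
\rho(x,y)\geq\Delta(\mc I)/4.
\label{eq:far}
\end{equation}
Let $x',y'$ attain $\Delta(\mc I)$. Set $z_\lambda$ equal to $0$, $n+1$ or $x'_\lambda$, according as $y_\lambda-x_\lambda$ is negative, positive or zero. In the last case $\lambda\notin\mc I$, so $x'_\lambda=y'_\lambda$. Thus $(x',z)$ and $(y',z)$ both have the signs of $(x,y)$, and $\Delta(\mc I)\leq\rho(x',z)+\rho(y',z)\leq4\rho(x,y)$.

Start at the block of level $\ell$. Whenever the current block contains a block $h$ levels lower with less than half its value of $\Delta$, move to that block. Since $n2^{-(2r+1)}<1/n$, there are at most $2r$ moves. We therefore stop at a block $\mc I^*$ of level at least $h$. With $\Delta^*=\Delta(\mc I^*)$, each of the $d^h$ blocks lying $h$ levels below $\mc I^*$ has $\Delta\geq\Delta^*/2$.

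Let $\mc Y$ consist of the words in $[n]^L$ that equal $1$ outside $\mc I^*$ and are constant on each of these $d^h$ blocks. By~\eqref{eq:far},
\begin{equation}
\Delta^*/8\leq\rho(x,y)\leq\Delta^*\quad\text{for all distinct }x,y\in\mc Y.
\label{eq:equi}
\end{equation}
Identify $\mc Y$ with $[n]^{d^h}$. Its $\sigma$-boxes are $\sigma$-boxes of the word network, and its lines have $f(\mc L)=n$ by Lemma~\ref{lem:cuts}.

\noindent\textbf{Step 3: A coverage function.}
Fix $x_0\in\mc Y$. For $\mc A\subseteq\mc Y$, define
\[
g(\mc A)=c\Big|\bigcup_{x\in\mc A}(\mc M_x\setminus\mc M_{x_0})\Big|=\phi(\mc A\cup\{x_0\})-\phi(\{x_0\}),
\]
where $\mc M_x$ is the relay set of $x$ in $\mc H$. This is a coverage function with $g\leq n$. If $|\mc Q|\geq2$, then (b) and~\eqref{eq:equi} give
\[
g(\mc Q)\leq\phi(\mc Q)+\Delta^*\leq9\phi(\mc Q).
\]
Apply (c) to a $4$-box $\mc F^+\subseteq\mc Y$, and let $\mc X$ be the union of the singleton parts. By Lemma~\ref{lem:cuts},
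\begin{equation}
|\mc X|\leq n^2,\qquad g(\mc F^+\setminus\mc X)\leq9f(\mc F^+)\leq36d\ell.
\label{eq:exc}
\end{equation}

Now let $\mc F$ be a random cube of $\mc Y$. On each sub-block where its two subwords coincide, add a different one uniformly at random. This gives a $2$-box $\mc F'\supseteq\mc F$. Then add two further distinct random subwords on every sub-block, which gives a $4$-box $\mc F^+$. Given $\mc F^+$, the pairs that define $\mc F'$ are uniform and independent. So each word of $\mc F^+$ lies in $\mc F'$ with probability $2^{-d}\leq n^{-3}$. By~\eqref{eq:exc} and $g\leq n$,
\[
\E g(\mc F)\leq36d\ell+n^2\cdot n\cdot n^{-3}=36d\ell+1.
\]

We apply Lemma~\ref{lem:line} with $a=n$ and $b=36d\ell+1$. Since $(\log n/d)^h\leq3^{-2r}\leq n^{-2}$, some line has $g(\mc L)\leq2hb+1$. Property (c) for $\{x_0\}$ gives $\phi(\{x_0\})\leq1$. Hence, by (a) and (b),
\[
\frac n\alpha\leq\phi(\mc L)\leq g(\mc L)+\phi(\{x_0\})\leq2hb+2=O(r^4).
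\]
This proves Theorem~\ref{thm:main}.

\section{Distortion for Networks of Polynomial Size}
\label{sec:poly}
Word networks have very many destinations, so the results above would still permit a distortion polylogarithmic in $m$. For $k'=k$, the next theorem rules this out.

\begin{thm}
\label{thm:poly}
For every $k\geq1$ and infinitely many $m$, there is a network $\mc G$ of depth one, with $m$ destinations and at most $m^2+k(m+1)$ edges, such that
\[
\delta_k(\mc G)\geq\frac{m^{1/232}}{3(k+1)}.
\]
\end{thm}
\begin{proof}
Let $s=2^{29}$ and $\sigma=2^{20}$, and let $d$ be a positive multiple of $10$. The source has one edge to a relay for each word in $[s]^d$. Each $2\times d$ array over $[s]$ has a cell that feeds a destination. This cell receives an edge from every relay obtained by choosing one entry in each column. There are $m=2^{58d}$ destinations and at most $s^d+m(2^d+2)\leq m^2$ edges. Let $f$ be the min-cut function, and let $g\leq f$ be a coverage function.

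Draw the following uniformly and independently:
(i) samples $\xi_p(1),\ldots,\xi_p(\sigma)\in[s]$ for each of the $2d$ positions $p$;
(ii) a vector $u\in[\sigma]^{2d}$;
(iii) a set $\mc T$ with one position from each column.
For $v\in[\sigma]^{2d}$, let $\xi(v)$ be the array with entries $\xi_p(v_p)$. Put $x=\xi(u)$. Call the $d$ samples $\xi_p(u_p)$, $p\in\mc T$, \emph{hidden}, and all others \emph{visible}. We use three sets of arrays.
\begin{itemize}
\item $\mc L$ contains the $s^d$ arrays that agree with $x$ outside $\mc T$. Their entries on $\mc T$ name distinct relays, so $f(\mc L)=s^d$.
\item $\mc F$ contains all arrays $\xi(v)$. Counting adjacent relays gives $f(\mc F)\leq(2\sigma)^d$.
\item $\mc B$ contains the arrays in which at least $d/10$ columns have both entries among the visible samples of that column. Counting adjacent relays, and using $\binom d{d/10}\leq2^{d/2}$,
\[
f(\mc B)\leq2^{d/2}(2\sigma)^{0.1d}s^{0.9d}=2^{-0.3d}s^d.
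\]
\end{itemize}
Neither $\mc B$ nor $\mc L$ depends on the hidden samples, so~\eqref{eq:decoy} applies.

For each $\mc J$ that meets $\mc F$, let $v^{\mc J}$ be the lexicographically first vector with $\xi(v^{\mc J})\in\mc J$. It depends only on $\xi$. Let $\mc S=\{p:v^{\mc J}_p=u_p\}$. If $x\in\mc J$ and $\mc J\cap\mc B=\emptyset$, then $\xi(v^{\mc J})\notin\mc B$, which forces $|\mc S\cap\mc T|>0.9d$.

Given $\xi$, the probability that $|\mc S|\geq1.2d$ is at most $4^d\sigma^{-1.2d}$. Given $\xi$ and $u$ with $|\mc S|<1.2d$, the count $|\mc S\cap\mc T|$ is a sum of $d$ independent indicators with mean below $0.6d$. By Hoeffding's inequality, it exceeds $0.9d$ with probability at most $e^{-0.18d}\leq2^{-d/4}$. Therefore
\begin{align*}
\sum_{\mc J}w_{\mc J}\pi_{\mc J}&\leq4^d\sigma^{-1.2d}\,\E g(\mc F)+2^{-d/4}\,\E g(\{x\})\\
&\leq2^{-d}+2^{-d/4}.
\end{align*}
By~\eqref{eq:decoy}, some $\mc L$ has $g(\mc L)\leq3\cdot2^{-d/4}f(\mc L)$. Since $2^{d/4}=m^{1/232}$, Lemma~\ref{lem:pad} completes the proof.
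\end{proof}

\begin{rem}
\label{rem:rich}
For these networks the restriction $k'=k$ matters. Let $\mc N_x$ be the set of relays adjacent to the cell of $x$. Form a child by connecting $x$ directly to $\mc N_x$ and adding, for each $x$, $|\mc N_x|-1$ relays connected to all destinations except $x$. Let $k'$ be the number of added relays. Then~\eqref{eq:outer} reads $R_x\leq1$ and $R_{\mc A}\leq|\bigcup_{x\in\mc A}\mc N_x|$, which describes $\mc P(f)$. Its integer points are achievable by Appendix~\ref{app:part}, so $\delta^*_k=1$. A lower bound against coverage functions alone therefore does not imply Theorem~\ref{thm:main}.
\end{rem}

\begin{thebibliography}{15}
\bibitem{ACF} G.~K. Agarwal, M.~Cardone, and C.~Fragouli, ``On secure capacity of multiple unicast traffic over separable networks,'' arXiv:1901.03216, 2019.
\bibitem{RW} A.~Ramamoorthy and R.~D. Wesel, ``The single source two terminal network with network coding,'' in \emph{Canadian Workshop on Information Theory}, 2005.
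\bibitem{ACF2} G.~K. Agarwal, M.~Cardone, and C.~Fragouli, ``On secure network coding for multiple unicast traffic,'' arXiv:1901.02787, 2019.
\bibitem{CY} N.~Cai and R.~W. Yeung, ``Secure network coding,'' in \emph{IEEE ISIT}, 2002.
\bibitem{DDSSS} N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh, ``On the approximation of submodular functions,'' arXiv:1304.4948, 2013.
\bibitem{AKKO} D.~Abdolazimi, A.~R. Karlin, N.~Klein, and S.~Oveis Gharan, ``Matroid partition property and the secretary problem,'' in \emph{ITCS}, 2023.
\bibitem{DKP} S.~Dughmi, Y.~H. Kalayci, and N.~Patel, ``Limitations of stochastic selection with pairwise independent priors,'' arXiv:2310.05240, 2023.
\bibitem{DNO} S.~Dobzinski, N.~Nisan, and S.~Oren, ``Economic efficiency requires interaction,'' in \emph{ACM STOC}, 2014.
\bibitem{ANRW} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein, ``Welfare maximization with limited interaction,'' in \emph{IEEE FOCS}, 2015.
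\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Lov} S.~Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in \emph{IEEE FOCS}, 2018.
\bibitem{YH} H.~Yildiz and B.~Hassibi, ``Optimum linear codes with support constraints over small fields,'' arXiv:1803.03752, 2018.
\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer, \emph{Ramsey Theory}, 2nd ed. Wiley, 1990.
\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol.~34, pp.~13--18, 1980.
\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Laboratories Technical Journal}, vol.~63, pp.~2135--2157, 1984.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:route}}
\label{app:route}
Fix a nonempty $\mc A$, and $M_{\mc A}$ edge-disjoint paths from $S$ to its destinations. The \emph{stage} of an edge is the largest number of merging nodes on a path from $S$ to its tail, the tail included. Along a path, the stage increases at merging nodes and is otherwise constant. For each fixed path $P$, let $\chi_t(P)$ be the color of its last edge of stage at most $t$. The colors $\chi_0(P)$ are distinct, and every $\chi_\ell(P)$ reaches a destination in $\mc A$.

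Let $t\geq1$, and condition on the colors of all edges of stage below $t$. If $P$ has no edge of stage $t$, then $\chi_t(P)=\chi_{t-1}(P)$. Otherwise, $\chi_t(P)$ is the color drawn by its first edge of stage $t$. The edges entering the tail of that edge have lower stage, and one of them has color $\chi_{t-1}(P)$. Thus the $\chi_t(P)$ are conditionally independent, and each is uniform on a set containing $\chi_{t-1}(P)$.

Let $\nu_t(K)$ be the minimum, over sets $\mc S$ of at most $K$ colors, of the number of paths with $\chi_t(P)\notin\mc S$. We claim that, for integers $K,u\geq1$,
\begin{equation}
\nu_{t-1}(2K)\geq(2K+1)(2u+K)
\label{eq:div}
\end{equation}
implies $\nu_t(K)\geq u$ with conditional probability at least $1/2$.

To see this, reveal $\chi_t$ on $(2K+1)(2u+K)$ paths, one at a time. At each step, let $\mc S$ hold the $2K$ most frequent colors revealed so far, or all of them if there are fewer. By~\eqref{eq:div}, we can choose an unrevealed path with $\chi_{t-1}(P)\notin\mc S$. Call the step a \emph{success} if $\chi_t(P)\notin\mc S$. Given the past, this has probability at least $1/(2K+1)$. The number of successes thus dominates a binomial variable of mean $2u+K$. An integer mean of a binomial variable is its median~\cite{KB}. So there are at least $2u+K$ successes with probability at least $1/2$.

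Let $n_1\geq n_2\geq\cdots$ be the final frequencies of the revealed colors, padded with zeros. Put $\theta=n_{2K}$ and $\nu=\sum_{i>K}n_i$, so that $K\theta\leq\nu\leq\nu_t(K)$. Just before a success, the color concerned has frequency at most $\theta$. Each color therefore accounts for at most $\theta+1$ successes. The number of successes is then at most $K(\theta+1)+\nu\leq2\nu+K$, which proves the claim.

Now set $K_t=2^{\ell-t}K$, $u_\ell=1$ and
\[
u_{t-1}=(2K_t+1)(2u_t+K_t).
\]
For $K\geq1$ we have $u_0+K_0\leq\beta_\ell K^{\ell+1}$, with $\beta_\ell$ depending only on $\ell$. Take $K=\lfloor(M_{\mc A}/\beta_\ell)^{1/(\ell+1)}\rfloor$. If $K\geq1$, then $\nu_0(K_0)\geq M_{\mc A}-K_0\geq u_0$. Applying the claim $\ell$ times gives $\nu_\ell(K)\geq1$ with probability at least $2^{-\ell}$. In that event, at least $K+1$ colors reach $\mc A$. If $K=0$, this last conclusion always holds. Hence
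\[
g(\mc A)\geq2^{-\ell}(K+1)\geq2^{-\ell}(M_{\mc A}/\beta_\ell)^{1/(\ell+1)}.
\]

\section{Proof of Lemma~\ref{lem:part}}
\label{app:part}
Let $\mc H$ have $\tau$ relays. Consider the nonnegative integer vectors $R$, supported on $\mc A$, that satisfy
\begin{equation}
R_{\mc Q}\leq M'_{\mc Q}-k'\quad\text{for all nonempty }\mc Q\subseteq\mc A.
\label{eq:int}
\end{equation}

We first show that every such $R$ is achievable. The GM-MDS theorem~\cite{Lov},~\cite[Theorem~2]{YH} states the following. Let $\kappa\leq\tau$, and let $\mc Z_1,\ldots,\mc Z_\kappa\subseteq[\tau]$ satisfy $|\bigcap_{j\in\Omega}\mc Z_j|\leq\kappa-|\Omega|$ for all nonempty $\Omega\subseteq[\kappa]$. Then, over every field of size $q\geq\tau+\kappa-1$, some $[\tau,\kappa]$ MDS code has a generator matrix $T$ whose $j$-th row vanishes on $\mc Z_j$.

Take $\kappa=\tau-k'\geq R_{\mc A}$. List $R_i$ copies of $[\tau]\setminus\mc M_i$ for each $i$, and pad the list with empty sets. If $\Omega$ includes a padding set, the condition is trivial. Otherwise, let $\mc Q$ be the set of destinations that occur in $\Omega$. The intersection then has size $\tau-M'_{\mc Q}\leq\kappa-R_{\mc Q}\leq\kappa-|\Omega|$, so $T$ exists.

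We use $T$ for coset coding~\cite{OW}. The source sends to the relays a uniformly random $X\in\mathbb F_q^\tau$ such that $TX$ lists the message symbols, followed by zeros. The rows assigned to $D_i$ are supported on $\mc M_i$, so $D_i$ decodes. Any $\kappa$ columns of $T$ are independent, so any $k'$ coordinates of $X$ are uniform given the messages. Hence $R\in\mc C_{k'}(\mc H)$.

The partition comes from the usual argument for Dilworth truncations~\cite[Ch.~48]{Sch}. Choose $R$ coordinatewise maximal subject to~\eqref{eq:int}. Then every $i\in\mc A$ lies in a \emph{tight} set, that is, a set for which~\eqref{eq:int} holds with equality. If two tight sets $\mc Q,\mc Q'$ intersect, submodularity gives
\[
R_{\mc Q\cup\mc Q'}+R_{\mc Q\cap\mc Q'}\geq(M'_{\mc Q\cup\mc Q'}-k')+(M'_{\mc Q\cap\mc Q'}-k'),
\]
so their union is tight. The maximal tight sets therefore form the required partition $\Pi$.

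\end{document}
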